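# Optimal Logarithmic Regret for Online Control with Many Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a stable linear dynamical system that is observed through $S$ noisy linear sensors. The noise is stochastic, and the costs are time-varying quadratics in the control and the *unobserved state*. Faw and Maguluri proved that the expected regret over $n$ rounds against the best single-sensor controller in hindsight is $\mathcal O(\mathrm{polylog}(S)\sqrt n)$. We show that the optimal regret is $\Theta(\log n+\log S)$. The upper bound holds with high probability, allows non-Gaussian noise, and requires no strong convexity of the costs. The same algorithm has regret $\mathcal O(k\log(nS))$ against controllers that use $k$ sensors, without knowing $k$. Against the $\ell_1$ class analyzed by Faw and Maguluri, its regret is $\mathcal O(\sqrt{n\log(2S)})$, which is optimal when there are many sensors. The algorithm compresses all measurements into one low-dimensional innovation sequence and learns how to respond to that sequence from the costs alone.

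## 1 Introduction

A linear dynamical system (LDS) with $S$ sensors evolves according to

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(s)}=C^{(s)}x_t+v_t^{(s)},\quad s\in[S].\tag{LDS}$$

The controller sees the measurements $y_t^{(s)}$, selects $u_t$, and pays a cost $c_t(x_t,u_t)$. With Gaussian noise and quadratic costs known in advance, this is the classical LQG problem, which is solved by linear feedback on the Kalman estimate. In online control each cost is revealed only after the control is chosen. Performance is then measured by regret against a class of policies.

Faw and Maguluri [FM26] introduced the problem of competing with the best *single-sensor* linear dynamical controller in hindsight. Their main theorem gives expected regret $\mathcal O(\mathrm{polylog}(S)\sqrt n)$ under sub-Gaussian noise and quadratic costs on the unobserved state. They prove it against a convex $\ell_1$ relaxation of the single-sensor class, and they leave the optimal dependence on $S$ open.

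We determine the optimal dependence on both $S$ and $n$. The factor $\sqrt n$ turns out to be a cost of the relaxation: for the single-sensor benchmark itself, the regret is logarithmic.

### 1.1 Our Results

The following statements hide polynomial factors in the dimensions and in the system and noise constants.

**Upper bounds.** Our main result improves the stochastic guarantee of [FM26, Theorems 1.1 and 4.1] for both benchmarks.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Under sub-Gaussian noise and positive semidefinite quadratic costs, one efficient algorithm has the following regret, in expectation and with high probability:*

| Benchmark | [FM26], in expectation | This paper |
|---|---|---|
| Best single-sensor controller in hindsight | $\mathrm{polylog}(S)\sqrt n$ | $\log(nS)$ |
| Best $k$-sensor member of the $\ell_1$ class in hindsight | $\mathrm{polylog}(S)\sqrt n$ | $k\log(nS)$ |
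| Best member of the $\ell_1$ class in hindsight | $\mathrm{polylog}(S)\sqrt n$ | $\sqrt{n\log(2S)}$ |
| Any member of the $\ell_1$ class chosen independently of the noise | $\mathrm{polylog}(S)\sqrt n$ | $\log n$ |

The last row shows where the dependence on $S$ comes from. It arises only because a benchmark chosen in hindsight can fit the realized noise.

**Lower bounds.** The three hindsight rates cannot be improved in general.

**Theorem 1.2** (Informal statement of Theorem 4.2). *There is a scalar system with a fixed, known cost on which every algorithm has expected regret $\Omega(\log(nS))$ against single-sensor controllers, provided $\log(2S)\le n$. The second row is also tight for moderate $k$, and the third is tight when in addition $S\ge n$.*

Under adversarial noise, regret $\Omega(\log^2n)$ is unavoidable even with one sensor (Proposition 4.3). Our rate therefore cannot follow from any theorem that covers adversarial noise.

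**Algorithm.** Algorithm 1 never searches over sensors. It extracts from the Kalman filter a white sequence whose dimension is at most that of the state. When an element of this sequence arrives, the algorithm fixes its entire future response to that element. Responses are updated by an online Newton-type step that uses only the cost matrices.

### 1.2 Related Works

For fully observed systems with stochastic noise and changing quadratic costs, [CHK+18] obtained $\mathcal O(\sqrt n)$ regret. Logarithmic or polylogarithmic bounds under curvature assumptions appear in [AHS19; AGL19; FS20]. For partially observed systems, [SSH20] introduced disturbance response control, and [Sim20] proved polylogarithmic regret under adversarial noise. That result concerns strongly convex costs of the *observations*, and stacking the sensors makes it polynomial in $S$.

The closest fast rate for large policy classes is due to Xu [Xu26], who obtains $\mathcal O(\log N)$ regret against $N$ policies. On a cover of the single-sensor class, such a bound gives $\mathcal O(\log S+\log^2n)$. It assumes an observed state, bounded disturbances and strongly convex costs, none of which we assume. Xu also shows that slow rates persist on an $\ell_1$ ball of responses. The gap between our first and third rows parallels the gap between model selection and convex aggregation in statistics [Tsy03].

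Several of our tools are borrowed. The update and its log-determinant potential come from the online Newton step [HAK07], and we measure the movement of the iterates in the adaptive norm as in [Sim20]. Describing a controller by its closed-loop responses is the viewpoint of system level synthesis [ADLM19]. Absorbing fluctuations into a negative quadratic term is familiar from [LRS15; Win17]. Our concentration lemma adapts the proof of the Hanson–Wright inequality in [RV13].

## 2 Problem Setting

**System model.** The system (LDS) is known and runs for rounds $t=1,\dots,n$, where $n\ge2$. We write $y_t=Cx_t+v_t$ for the stacked measurements and $z_t=(x_t,u_t)$. Let $d$ bound the dimensions of the state, the control and each individual sensor. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For vectors or matrices, $\langle Z,Z'\rangle_Q=\mathrm{tr}(Z^\top QZ')$ and $\|Z\|_Q^2=\langle Z,Z\rangle_Q$.

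**Assumption 1** (System scaling). For some $R\ge1$ and $\rho\in[1/2,1)$, we have $\|B\|,\|C^{(s)}\|\le R$ and $\|A^i\|\le R\rho^i$ for all $s$ and all $i\ge0$.

We use the same $R$ and $\rho$ in every assumption and in the benchmark. This loses nothing, since both can be enlarged.

**Control objective.** Let $J=\sum_{t\le n}c_t(x_t,u_t)$ be the algorithm's cost. Let $J^\pi$ be the cost of a policy $\pi$ run from the same initial state with the same noise. Then
$$\mathrm{Regret}_\Pi=J-\inf_{\pi\in\Pi}J^\pi .$$
As in [FM26], the infimum is taken after the noise is realized.

**Comparator policy class.** Let $x_t^{\rm nat}$ and $y_t^{\rm nat}$ be the state and measurements under zero control [SSH20]. The learner can compute
$$y_t^{\rm nat}=y_t-C\sum_{i=1}^{t-1}A^{i-1}Bu_{t-i}.$$

**Definition 2.1.** A disturbance response controller $M=(M_j^{(s)})$ plays
$$u_t^M=\sum_{s}\sum_{j=0}^{t-1}M_j^{(s)}y_{t-j}^{{\rm nat},(s)}.$$
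The $\ell_1$ class is
$$\mathcal M=\Big\{M:\ \sum_s\|M_j^{(s)}\|\le R\rho^j\ \text{ for all }j\ge0\Big\}.$$
The class $\mathcal M_k$ consists of the members of $\mathcal M$ that are supported on at most $k$ sensors.

The class $\mathcal M$ contains the classes of [FM26, Definition 3.3] for every history length. Their benchmark $\Pi_{\rm sLDC}(R,\rho)$ consists of linear dynamical controllers driven by one sensor $s$, whose closed-loop map from $y^{{\rm nat},(s)}$ to $u$ has $j$th coefficient of norm at most $R\rho^j$. Each produces the same controls as a member of $\mathcal M_1$ [FM26, Claim D.1]. Hence $\mathrm{Regret}_{\Pi_{\rm sLDC}}\le\mathrm{Regret}_{\mathcal M_1}$.

## 3 Online Multi-Sensor Control Algorithm

The algorithm knows the covariances $W$ and $V$ of $w_t$ and $v_t$. The costs have the form $c_t(z)=z^\top Q_tz$. Set
$$\gamma=\frac{1+\rho}2,\qquad H=\Big\lceil\frac{3\log n}{\log(1/\gamma)}\Big\rceil,\qquad \kappa=\frac{4R^5\sqrt d}{(1-\rho)^{3/2}},$$
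so that $\rho^H\le\gamma^H\le n^{-3}$. Each round has three phases.

**Phase 1: Sensor compression.** Let $\Sigma$ be the steady-state covariance of the Kalman prediction error, and put
$$L=A\Sigma C^\top(C\Sigma C^\top+V)^{-1},\qquad N=L(C\Sigma C^\top+V)L^\top .$$
The predictor of $x_t^{\rm nat}$ is given by
$$p_1=0,\qquad \nu_t=L(y_t^{\rm nat}-Cp_t),\qquad p_{t+1}=Ap_t+\nu_t .\tag{1}$$
In steady state, $\nu_t$ is white with covariance $N$. For each orthonormal eigenpair $(\mu,f)$ of $N$ with $\mu\ge n^{-2}$, give the matrix $F$ the column $\mu^{1/2}f$ and the matrix $T$ the row $\mu^{-1/2}f^\top$. The compressed measurement is $\zeta_t=T\nu_t$. If no eigenvalue qualifies, $\zeta_t$ is empty and the algorithm plays zero.

**Phase 2: Control execution.** A *plan* $K=(K_j)_{j\ge0}$ responds to an innovation $\zeta$ with the control $K_j\zeta$ after $j$ rounds. Its effect on the state and the control is described by the block row $Z(K)=[Z_0,Z_1,\dots]$, where
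$$Z_j=\begin{pmatrix}X_j\\K_j\end{pmatrix},\qquad X_0=0,\qquad X_j=A^{j-1}F+\sum_{i<j}A^{j-1-i}BK_i\quad(j\ge1).$$
The map $K\mapsto Z(K)$ is affine. The algorithm uses plans from the convex set
$$\mathcal K=\{K:\ \|K_j\|_F\le\kappa\gamma^j\text{ for }j<H,\quad K_j=0\text{ for }j\ge H\}.$$
The innovation $\zeta_\tau$ is always handled by the plan $K^{(\tau)}$ that was current when it arrived.

**Phase 3: Control policy update.** After seeing $Q_t$, the algorithm takes a preconditioned gradient step on the loss $\|Z\|_{Q_t}^2$.

> **Algorithm 1** (Online control by innovation responses)
>
> Set $\Lambda_0=I$, $K^{(\tau)}=0$ for $\tau\le1$, and $\zeta_\tau=0$ for $\tau\le H$. Write $Z^{(t)}=Z(K^{(t)})$.
>
> For $t=1,\dots,n$:
>
> 1. Observe $y_t$ and run (1). If $t>H$, set $\zeta_t=T\nu_t$.
> 2. Play $u_t=\sum_{j<H}K_j^{(t-j)}\zeta_{t-j}$.
> 3. Observe $Q_t$, set $\Lambda_t=\Lambda_{t-1}+Q_t$, and compute
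> $$K^{(t+1)}=\arg\min_{K\in\mathcal K}\ 2\langle Z^{(t)},Z(K)\rangle_{Q_t}+\tfrac12\|Z(K)-Z^{(t)}\|_{\Lambda_t}^2 .$$

Once the filter has been computed, step 1 takes time linear in $S$. Step 3 is a convex program in at most $Hd^2$ variables, whatever the value of $S$. Its infinite sums reduce to Lyapunov equations, since $X_j=A^{j-H}X_H$ for $j\ge H$.

Like the algorithm of [FM26], ours reads every sensor in each round. Its controls need not come from a member of $\mathcal M$.

## 4 Main Results and Proof Sketch

We work in the stochastic regime of [FM26].

**Assumption 2** (Stochastic noise). The vectors $x_1$, $w_t$ and $v_t$ $(t\ge1)$ are independent, and $|x_1|$ has sub-Gaussian norm at most $R$. The sequences $(w_t)$ and $(v_t)$ are IID and mean zero, with covariances $W\succeq0$ and $V\succ0$. We have $\|W\|\le R$ and $\|\mathrm{Cov}(v_t^{(s)})\|\le R$ for each $s$. For some $\sigma\ge1$ and all vectors $a$,
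$$\mathbb Ee^{\langle a,w_t\rangle}\le e^{\sigma^2a^\top Wa/2},\qquad \mathbb Ee^{\langle a,v_t\rangle}\le e^{\sigma^2a^\top Va/2}.$$

Any sub-Gaussian noise satisfies these inequalities for some $\sigma$. Note that $\sigma$ refers to the stacked vector $v_t$. If the sensors have independent noise, the largest individual constant suffices, so $\sigma$ does not grow with $S$. Jointly Gaussian noise has $\sigma=1$, even when the sensors are correlated.

**Assumption 3** (Quadratic costs). We have $c_t(z)=z^\top Q_tz$, where $Q_t=\mathrm{diag}(Q_t^x,Q_t^u)$ and, after scaling, $0\preceq Q_t\preceq I$. The sequence is arbitrary but fixed in advance. The matrix $Q_t$ is revealed after $u_t$ is played.

**Assumption 4** (Detectability). For all $i\ge0$, $\|(A-LC)^i\|\le R\rho^i$.

This follows from [FM26, Assumption 4], which bounds the corresponding products for the time-varying Kalman gains, because those gains converge to $L$ [AM05, Chapter 4].

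From now on, $\lesssim$ and $\mathcal O(\cdot)$ hide factors polynomial in $d$, $R$, $\sigma$ and $1/(1-\rho)$ only. The letters $c,c',c_1,\dots$ denote positive absolute constants.

**Theorem 4.1.** *Suppose Assumptions 1–4 hold. Fix $k\in[S]$, $M\in\mathcal M$ and $\delta\in(0,1/2]$. Algorithm 1 satisfies each of the following with probability at least $1-\delta$:*

*(a)* $\mathrm{Regret}_{\mathcal M_k}\lesssim k\log(nS)+\log(1/\delta)$;

*(b)* $\mathrm{Regret}_{\mathcal M}\lesssim\sqrt{n\log(S/\delta)}+\log(1/\delta)$;

*(c)* $J-J^M\lesssim\log(n/\delta)$.

*In particular, $\mathbb E[\mathrm{Regret}_{\Pi_{\rm sLDC}}]\lesssim\log(nS)$ and $\mathbb E[\mathrm{Regret}_{\mathcal M}]\lesssim\sqrt{n\log(2S)}$.*

The lower bounds use the scalar system
$$x_1=0,\qquad x_{t+1}=u_t+w_t,\qquad y_t^{(s)}=v_t^{(s)},\qquad c_t(x,u)=x^2+u^2,\tag{2}$$
with $R=1$ and $\rho=1/2$. When all noise variables are independent uniform signs, Assumptions 1–4 hold with $\sigma=1$.

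**Theorem 4.2.** *Let $n\ge16$, and run any algorithm on (2) with independent uniform signs as noise.*

*(a) If $k\le\min\{S,n^{1/4}\}$ and $k^2\log(2S)\le n$, then $\mathbb E[\mathrm{Regret}_{\mathcal M_k}]\ge ck\log(nS)$. For $k=1$, the same bound holds against $\Pi_{\rm sLDC}$.*

*(b) If $\log(2S)\le n\le S$, then $\mathbb E[\mathrm{Regret}_{\mathcal M}]\ge c\sqrt{n\log S}$.*

**Proposition 4.3.** *Let $S=1$ and let $n$ be sufficiently large. For every algorithm, even one that observes the state, there is a fixed noise sequence in $\{\pm1\}$ for which $\mathbb E[\mathrm{Regret}_{\Pi_{\rm sLDC}}]\ge c\log^2n$ on (2).*

### 4.1 Proof sketch for the upper bound

At a cost of $\mathcal O(\log n)$, we may replace the system by a stationary one (Appendix B). The total costs then become $|P\xi|^2$ for the algorithm and $|P^M\xi|^2$ for a comparator, where $\xi$ is the whitened noise. The matrix $P$ is deterministic because the plans depend only on the costs. This allows us to use the orthogonality of Kalman innovations without assuming Gaussian noise.

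**Bounding the online learning and memory errors.** The preconditioner $\Lambda_t$ has at most $2d$ rows, although a plan has $H$ blocks. Its log-determinant is therefore $\mathcal O(\log n)$. The error caused by changing plans is controlled by the same potential, with no lower bound on $Q_t$ (Lemma C.1).

**Removing the sensors.** Every comparator splits into a response to $\zeta$ and a remainder uncorrelated with $\zeta$. The remainder can only add expected cost. This gives (Lemma C.2)
$$\mathbb E|P\xi|^2-\mathbb E|P^M\xi|^2\le\mathcal O(\log n)-\tfrac12\|P^M-P\|_F^2\qquad\text{for all }M\in\mathcal M.$$

**Bounding the hindsight error.** The realized cost difference fluctuates on the scale $\|P^M-P\|_F$, so the negative term absorbs the fluctuation. Making this uniform over the controllers on $k$ given sensors costs $\mathcal O(kH)$ (Lemma A.2). A union bound over the choice of sensors adds $\mathcal O(k\log S)$.

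## Conclusion and Future Work

Under stochastic noise and quadratic costs on the hidden state, the minimax regret against the best single-sensor controller is $\Theta(\log(nS))$ whenever $\log(2S)\le n$. We have not optimized the dependence on dimension or stability margin, and we do not improve the adversarial theorem of [FM26]. It remains open whether a logarithmic rate is possible when the noise covariances are unknown or only a few sensors can be read per round.

## References

[ADLM19] J. Anderson, J. C. Doyle, S. H. Low, N. Matni. System level synthesis. *Annual Reviews in Control*, 2019.

[AGL19] M. Akbari, B. Gharesifard, T. Linder. An iterative Riccati algorithm for online linear quadratic control. arXiv:1912.09451.

[AHS19] N. Agarwal, E. Hazan, K. Singh. Logarithmic regret for online control. arXiv:1909.05062.

[AM05] B. D. O. Anderson, J. B. Moore. *Optimal Filtering*. Dover, 2005.

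[CHK+18] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar. Online linear quadratic control. arXiv:1806.07104.

[FM26] M. Faw, S. T. Maguluri. Online control with multiple sensors. *NeurIPS*, 2026.

[FS20] D. J. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. arXiv:2003.00189.

[HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[Mon90] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[Ris84] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

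[Sim20] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. arXiv:2006.05910.

[SSH20] M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

[Tsy03] A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Win17] O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 2017.

[Xu26] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029.

## A Concentration of Quadratic Forms

Extend $(w_\tau,v_\tau)$ to $\tau\le0$ by independent copies. Let $\xi_\tau$ be the whitened version of $(w_\tau,v_\tau)$, with $w_\tau$ whitened on the range of $W$. The blocks of $\xi=(\xi_\tau)_{\tau\le n}$ are independent, have identity covariance, and satisfy $\mathbb Ee^{\langle a,\xi_\tau\rangle}\le e^{\sigma^2|a|^2/2}$.

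For a random vector $X$, we write $\|X\|_{\psi_2}$ for the sub-Gaussian norm of $|X|$. We use the following standard facts [Ver18, Chapter 2].

- Products satisfy $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
- Taking a maximum of $S$ variables increases the largest $\psi_2$ norm by a factor of at most $c\sqrt{\log(2S)}$.
- If $X$ is linear in $\xi$, then $\|X\|_{\psi_2}^2\le c\sigma^2\,\mathbb E|X|^2$. This follows by summing the $\psi_1$ norms of the squared coordinates.

For a matrix $P$ acting on $\xi$, with block columns $P_\tau$, define the norm
$$\|P\|_\diamond=\max\Big\{\|P\|,\ \sup_\tau\|P_\tau\|_F\Big\}.$$
For matrices with the same finite number of rows, define the centered bilinear form
$$\beta(P,P')=\langle P\xi,P'\xi\rangle-\langle P,P'\rangle_F .$$
The next bound does not depend on the dimension of the blocks, which grows with $S$.

**Lemma A.1.** *If $\|P\|_\diamond,\|P'\|_\diamond\le b$ and $\|P'\|_F\le r$, then for every $\lambda>0$,*
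$$\Pr\big(|\beta(P,P')|>c\sigma^2(br\sqrt\lambda+b^2\lambda)\big)\le2e^{-\lambda}.$$

*Proof.* By Chernoff's bound, it suffices to show that
$$\log\mathbb Ee^{\theta\beta(P,P')}\le c'\theta^2\sigma^4b^2r^2\qquad\text{for }|\theta|\le1/(c'\sigma^2b^2).\tag{3}$$
By Fatou's lemma we may assume there are finitely many blocks. By Cauchy–Schwarz we may treat the diagonal and off-diagonal parts separately.

The diagonal part is the centered sum of the independent variables $\langle P_\tau\xi_\tau,P'_\tau\xi_\tau\rangle$. Their $\psi_1$ norms are at most $c\sigma^2b\|P'_\tau\|_F$. These norms have maximum at most $c\sigma^2b^2$ and sum of squares at most $c^2\sigma^4b^2r^2$. The moment generating function bound for centered sub-exponential variables gives (3) for this part.

For the off-diagonal part, let the set $I$ contain each index independently with probability $1/2$. That part equals $4\,\mathbb E_I[\xi_I^\top\Gamma\xi_{I^c}]$, where $\Gamma=P_I^\top P'_{I^c}$ satisfies $\|\Gamma\|\le b^2$ and $\|\Gamma\|_F\le br$. By Jensen's inequality we may fix $I$. If $g$ is an independent standard Gaussian vector, then
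$$\mathbb Ee^{4\theta\xi_I^\top\Gamma\xi_{I^c}}\le\mathbb Ee^{8\theta^2\sigma^2|\Gamma\xi_{I^c}|^2}=\mathbb Ee^{4\theta\sigma g^\top\Gamma\xi_{I^c}}\le\mathbb Ee^{8\theta^2\sigma^4|\Gamma^\top g|^2}=\prod_i(1-16\theta^2\sigma^4s_i^2)^{-1/2},$$
where the $s_i$ are the singular values of $\Gamma$. When $16\theta^2\sigma^4b^4\le1/2$, the product is at most $\exp(16\theta^2\sigma^4b^2r^2)$. ∎

**Lemma A.2** (Localization). *Let $\|P\|_\diamond\le b$, and let $\mathcal V$ be a linear space of matrices of dimension at most $D$, where $D\ge1$. With probability at least $1-2e^{-\lambda}$, every $\Delta\in\mathcal V$ with $\|\Delta\|_\diamond\le b$ satisfies*
$$2|\beta(P,\Delta)|+|\beta(\Delta,\Delta)|\le\tfrac12\|\Delta\|_F^2+c\sigma^4b^2(D+\lambda).$$

*Proof.* Put $\lambda'=\lambda+5D$ and $r=c'\sigma^2b\sqrt{\lambda'}$. Let $\mathcal B$ be the unit ball in $\mathcal V$ of the norm $\max\{\|\cdot\|_\diamond/b,\ \|\cdot\|_F/r\}$. In this norm, $\mathcal B$ has a $1/4$-net of size at most $9^D$.

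Apply Lemma A.1 at level $\lambda'$ to $\beta(P,\Delta)$ and $\beta(\Delta,\Delta')$ for all net points $\Delta,\Delta'$. There are at most $9^D+81^D\le e^{5D}$ such quantities. If $c'$ is large enough, then with probability at least $1-2e^{-\lambda}$ all have absolute value at most $r^2/12$. The supremum of a linear or bilinear form over a unit ball is at most twice its maximum over a $1/4$-net. Both forms are therefore bounded by $r^2/6$ on $\mathcal B$.

Now take $\Delta$ as in the statement and put $h=\max\{1,\|\Delta\|_F/r\}$. Then $\Delta/h\in\mathcal B$, so
$$2|\beta(P,\Delta)|+|\beta(\Delta,\Delta)|\le\frac{(2h+h^2)r^2}6\le\frac{h^2r^2}2\le\frac{r^2+\|\Delta\|_F^2}2 .\qquad∎$$

## B The Stationary System

### B.1 Setup and definitions

Let $\bar x_t=\sum_{j\ge1}A^{j-1}w_{t-j}$ and $\bar y_t=C\bar x_t+v_t$. Let $\mathcal Y_t$ be the closed linear span in $L^2$ of the coordinates of $\bar y_\tau$ for $\tau\le t$. Let $\bar p_t$ be the projection of $\bar x_t$ onto $\mathcal Y_{t-1}$, and put $\bar e_t=\bar x_t-\bar p_t$.

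The theory of the steady-state Kalman filter [AM05, Chapters 4–5], which uses only second moments, gives
$$\bar p_{t+1}=A\bar p_t+\bar\nu_t,\qquad\bar\nu_t=L(\bar y_t-C\bar p_t).$$
Here $\bar\nu_t$ has covariance $N$, has coordinates in $\mathcal Y_t$, and is orthogonal to $\mathcal Y_{t-1}$.

Put $\bar\zeta_t=T\bar\nu_t$. The coordinates of all the $\bar\zeta_t$ form an orthonormal family, and
$$\mathbb E[\bar\nu_t\bar\zeta_t^\top]=F,\qquad\|T\|\le n,\qquad\mathbb E|\bar\nu_t-F\bar\zeta_t|^2\le d/n^2 .$$
With $\chi^2=dR^3/(1-\rho)$, we also have $\|F\|_F^2\le\mathrm{tr}\,N\le\mathbb E|\bar x_t|^2\le\chi^2$. Summing a geometric series in the definition of $X_j$ therefore shows that
$$\|K_j\|_F\le\kappa\gamma^j\text{ for all }j\quad\Longrightarrow\quad\|Z_j(K)\|_F\lesssim\gamma^j\text{ for all }j.\tag{4}$$

Removing the discarded innovation directions from $\bar x_t$ gives
$$\tilde x_t=\bar x_t-\sum_{j\ge1}A^{j-1}(\bar\nu_{t-j}-F\bar\zeta_{t-j})=\bar e_t+\sum_{j\ge1}A^{j-1}F\bar\zeta_{t-j}.$$
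For all integers $t\le n$, define the idealized controls
$$\bar u_t=\sum_{j<H}K_j^{(t-j)}\bar\zeta_{t-j},\qquad\bar u_t^M=\sum_s\sum_{j<H}M_j^{(s)}\bar y_{t-j}^{(s)}.$$
Let $\bar z_t=(\tilde x_t+\sum_{i\ge1}A^{i-1}B\bar u_{t-i},\ \bar u_t)$, and define $\bar z_t^M$ in the same way from $\bar u^M$. Collecting the coefficient of each innovation gives
$$\bar z_t=(\bar e_t,0)+\sum_{j\ge0}Z_j^{(t-j)}\bar\zeta_{t-j}.\tag{5}$$

Let $\mathcal I=\{t:3H<t\le n\}$. The plans are deterministic, so there are deterministic matrices $P$ and $P^M$ such that
$$P\xi=(Q_t^{1/2}\bar z_t)_{t\in\mathcal I},\qquad P^M\xi=(Q_t^{1/2}\bar z_t^M)_{t\in\mathcal I}.$$
Set $\bar J=|P\xi|^2$ and $\bar J^M=|P^M\xi|^2$. Since $P^M$ is affine in $M$, we can write
$$P^M=P^0+\sum_\alpha M_\alpha U^\alpha,$$
where $\alpha$ indexes the scalar entries of the matrices $M_j^{(s)}$ with $j<H$. For $M\in\mathcal M$, the entries at lag $j$ satisfy
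$$\sum_{\alpha\text{ at lag }j}|M_\alpha|\le d^2R\rho^j.\tag{6}$$

### B.2 Norm bounds

**Lemma B.1.** *The matrices $P$, $U^\alpha$ and $P^M$ (for $M\in\mathcal M$) have $\diamond$-norm $\mathcal O(1)$ and Frobenius norm $\mathcal O(\sqrt n)$.*

*Proof.* Consider a white sequence $\eta_t=\sum_{j\ge0}\Gamma_j\xi_{t-j}$. The rows of the map $\xi\mapsto(\eta_t)_{t\le n}$ have a block diagonal Gram matrix with blocks $\mathrm{Cov}(\eta_t)$. Each block column has squared Frobenius norm at most $\sum_j\|\Gamma_j\|_F^2=\mathbb E|\eta_t|^2$. The squared $\diamond$-norm of this map is thus at most $\mathbb E|\eta_t|^2$. This is $\mathcal O(1)$ when $\eta$ is $w$, $v^{(s)}$, $\bar\nu$ or $\bar\zeta$.

Left multiplication by a matrix $\mathcal T$ increases the $\diamond$-norm by a factor of at most $\|\mathcal T\|$. A causal operator whose $(t,\tau)$ block has norm $\mathcal O(\gamma^{t-\tau})$ has operator norm $\mathcal O(1)$. Each of $P$, $P^0$ and $U^\alpha$ is a sum of boundedly many terms, obtained from the white sequences above by applying such operators, shifts, coordinate maps and $\mathrm{diag}(Q_t^{1/2})$. This bounds their $\diamond$-norms, and (6) extends the bound to $P^M$.

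The Frobenius bounds follow because each matrix has at most $2dn$ rows. ∎

Below, "with confidence $\lambda$" means with probability at least $1-ce^{-\lambda}$, where $\lambda\ge1$.

**Lemma B.2.** *For each $m\le n$, with confidence $\lambda$, the algorithm satisfies $\sum_{t\le m}|z_t|^2\lesssim m+\lambda$.*

*Proof.* Both $x_t^{\rm nat}-p_t$ and $\bar e_t$ obey the recursion $e_{t+1}=(A-LC)e_t+w_t-Lv_t$. Hence
$$\nu_t-\bar\nu_t=LC(A-LC)^{t-1}(x_1-\bar e_1).$$
Since $\|LC\|\le\|A\|+\|A-LC\|\le2R$ and $\|T\|\le n$, Assumption 4 gives
$$|\zeta_t-\bar\zeta_t|\lesssim n^{-2}|x_1-\bar e_1|\qquad(t>H).\tag{7}$$
The geometric decay of $A^i$ and of the plans then yields
$$\sum_{t=1}^m|z_t|^2\lesssim|x_1|^2+\sum_{t=1}^m(|w_t|^2+|\zeta_t|^2)\lesssim|x_1|^2+|\bar e_1|^2+\sum_{t=1}^m(|w_t|^2+|\bar\zeta_t|^2).$$
The first two terms on the right have $\psi_1$ norm $\mathcal O(1)$. By the previous proof, the last sum equals $|P'\xi|^2$ for a matrix with $\|P'\|_\diamond\lesssim1$ and $\|P'\|_F^2\lesssim m$. Lemma A.1 completes the proof. ∎

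### B.3 Error due to the stationary approximation

**Lemma B.3.** *Let $\mathcal N\subseteq\mathcal M$ be nonempty. Suppose that $\mathcal N$ is a singleton or that $\log(2S)\le n$. Then, with confidence $\lambda$,*
$$\mathrm{Regret}_{\mathcal N}\le\sup_{M\in\mathcal N}(\bar J-\bar J^M)+\mathcal O(\log n+\lambda).$$

*Proof.* Set the true controls to zero for $\tau\le0$. By (7), $\|u_\tau-\bar u_\tau\|_{\psi_2}$ is $\mathcal O(n^{-2})$ for $\tau>2H$ and $\mathcal O(1)$ for all $\tau$.

For a comparator and $\tau>2H$,
$$u_\tau^M-\bar u_\tau^M=\sum_s\sum_{j<H}M_j^{(s)}C^{(s)}A^{\tau-j-1}(x_1-\bar x_1)+\sum_s\sum_{H\le j<\tau}M_j^{(s)}y_{\tau-j}^{{\rm nat},(s)}.$$
Each individual measurement has $\psi_2$ norm $\mathcal O(1)$. For fixed $M$, the difference $u_\tau^M-\bar u_\tau^M$ therefore has $\psi_2$ norm $\mathcal O(n^{-3})$ for $\tau>2H$ and $\mathcal O(1)$ for all $\tau$. To take a supremum over $M$, bound each measurement by the maximum over sensors, which costs a factor $c\sqrt{\log(2S)}$. Under either hypothesis, $\sup_{M\in\mathcal N}|u_\tau^M-\bar u_\tau^M|$ thus has $\psi_2$ norm $\mathcal O(n^{-2})$ for $\tau>2H$ and $\mathcal O(\sqrt n)$ for all $\tau$.

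Now let $t\in\mathcal I$. Controls at times $\tau\le2H$ enter the state at time $t$ with total weight $\mathcal O(\rho^H)=\mathcal O(n^{-3})$. Moreover,
$$x_t^{\rm nat}-\tilde x_t=A^{t-1}(x_1-\bar x_1)+(\bar x_t-\tilde x_t)$$
has $\psi_2$ norm $\mathcal O(1/n)$. Writing $z_t^M$ for the true trajectory of $M$, we conclude that
$$\varepsilon^2:=\sum_{t\in\mathcal I}\Big(|z_t-\bar z_t|^2+\sup_{M\in\mathcal N}|z_t^M-\bar z_t^M|^2\Big)$$
has $\psi_1$ norm $\mathcal O(1/n)$.

The square root of the cost on $\mathcal I$ is a seminorm of the trajectory, dominated by the Euclidean norm. The algorithm's cost on $\mathcal I$ is therefore at most $(\sqrt{\bar J}+\varepsilon)^2$. Fix $M_0\in\mathcal N$. Since costs are nonnegative, the same triangle inequality gives
$$\inf_{\mathcal N}J^M\ge\Big(\inf_{\mathcal N}\sqrt{\bar J^M}-\varepsilon\Big)_+^2\ge\inf_{\mathcal N}\bar J^M-2\varepsilon\sqrt{\bar J^{M_0}}.$$
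Hence
$$\mathrm{Regret}_{\mathcal N}\le\sup_{\mathcal N}(\bar J-\bar J^M)+\sum_{t\le\min(3H,n)}|z_t|^2+\varepsilon^2+2\varepsilon\Big(\sqrt{\bar J}+\sqrt{\bar J^{M_0}}\Big).$$
Lemma B.2 bounds the sum by $\mathcal O(\log n+\lambda)$. Both $\bar J$ and $\bar J^{M_0}$ have $\psi_1$ norm $\mathcal O(n)$, so the terms involving $\varepsilon$ have $\psi_1$ norm $\mathcal O(1)$. ∎

## C Regret Bound: Deferred Proofs

### C.1 Online learning and memory errors

By (5), the response in force at time $t$ is $\tilde Z^{(t)}=[Z_0^{(t)},Z_1^{(t-1)},Z_2^{(t-2)},\dots]$. Define
$$\phi_t(Y,Z)=2\langle Y,Y-Z\rangle_{Q_t}-\tfrac12\|Y-Z\|_{Q_t}^2 .$$

**Lemma C.1.** *For every plan $K$ with $\|K_j\|_F\le\kappa\gamma^j$ for all $j\ge0$,*
$$\sum_{t\in\mathcal I}\phi_t(\tilde Z^{(t)},Z(K))\le\mathcal O(\log n).$$

*Proof.* Truncating $K$ to its first $H$ blocks leaves $Z_j(K)$ unchanged for $j<H$. By (4), it changes the sum by $\mathcal O(n\gamma^H)=\mathcal O(1)$. We may therefore assume $K\in\mathcal K$. Write $Z=Z(K)$.

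Let $a_t^2=\mathrm{tr}(\Lambda_t^{-1}Q_t)$, with $a_t=0$ for $t\le0$. Then $Q_t\preceq a_t^2\Lambda_t$. Concavity of $\log\det$ gives $a_t^2\le\log\det\Lambda_t-\log\det\Lambda_{t-1}$, so
$$\sum_{t\le n}a_t^2\le2d\log(n+1).\tag{8}$$

*Step sizes.* Put $G_t=Z^{(t+1)}-Z^{(t)}$. First-order optimality in step 3 of the algorithm says that
$$2\langle Z^{(t)},Z'-Z^{(t+1)}\rangle_{Q_t}+\langle G_t,Z'-Z^{(t+1)}\rangle_{\Lambda_t}\ge0\qquad\text{for all }Z'\in Z(\mathcal K).\tag{9}$$
Taking $Z'=Z^{(t)}$ gives
$$\|G_t\|_{\Lambda_t}^2\le2\|Z^{(t)}\|_{Q_t}\|G_t\|_{Q_t}\lesssim a_t\|G_t\|_{\Lambda_t}.$$
Thus $\|G_t\|_{\Lambda_t}\lesssim a_t$. For $1\le\tau\le t$ we have $\Lambda_t\preceq\Lambda_\tau+(t-\tau)I\preceq(1+t-\tau)\Lambda_\tau$. It follows that
$$\|G_\tau\|_{Q_t}\le a_t\|G_\tau\|_{\Lambda_t}\lesssim\sqrt{1+t-\tau}\;a_ta_\tau .\tag{10}$$
This also holds for $\tau\le0$, where $G_\tau=0$.

*Online learning error.* Take $Z'=Z$ in (9). By the three-point identity and (10),
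$$\begin{aligned}2\langle Z^{(t)},Z^{(t)}-Z\rangle_{Q_t}&\le\langle G_t,Z-Z^{(t+1)}\rangle_{\Lambda_t}-2\langle Z^{(t)},G_t\rangle_{Q_t}\\&\le\tfrac12\|Z^{(t)}-Z\|_{\Lambda_t}^2-\tfrac12\|Z^{(t+1)}-Z\|_{\Lambda_t}^2+\mathcal O(a_t^2).\end{aligned}$$
Subtracting $\frac12\|Z^{(t)}-Z\|_{Q_t}^2$ from both sides gives
$$\phi_t(Z^{(t)},Z)\le\tfrac12\|Z^{(t)}-Z\|_{\Lambda_{t-1}}^2-\tfrac12\|Z^{(t+1)}-Z\|_{\Lambda_t}^2+\mathcal O(a_t^2).$$
The sum over $\mathcal I$ telescopes. Using $\Lambda_{3H}\preceq(1+3H)I$ and (8), we obtain $\sum_{t\in\mathcal I}\phi_t(Z^{(t)},Z)\le\mathcal O(\log n)$.

*Memory error.* The function $\phi_t(\cdot,Z)$ is a sum of quadratics, one for each block. By (4), the $j$th quadratic is $\mathcal O(\gamma^j)$-Lipschitz in $\|\cdot\|_{Q_t}$ on the blocks that occur. Hence, by (10),
$$|\phi_t(\tilde Z^{(t)},Z)-\phi_t(Z^{(t)},Z)|\lesssim\sum_{j\ge1}\gamma^j\sum_{i=1}^j\|G_{t-i}\|_{Q_t}\lesssim\sum_{j\ge1}\gamma^j\sqrt{j+1}\sum_{i=1}^ja_ta_{t-i}.$$
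For each $i$, Cauchy–Schwarz gives $\sum_ta_ta_{t-i}\le\sum_ta_t^2$. Summing over $t$ and applying (8) bounds the total by $\mathcal O(\log n)$. ∎

### C.2 Projecting a comparator onto the innovations

**Lemma C.2.** *For every $M\in\mathcal M$, the matrix $\Delta^M=P^M-P$ satisfies*
$$\mathbb E[\bar J-\bar J^M]\le\mathcal O(\log n)-\tfrac12\|\Delta^M\|_F^2 .$$

*Proof.* Define $K_j^M=\mathbb E[\bar u_t^M\bar\zeta_{t-j}^\top]$, which does not depend on $t$ by stationarity. We first check that Lemma C.1 applies to this plan.

Consider the matrix $\mathbb E[\bar y_{\tau+i}^{(s)}\bar\zeta_\tau^\top]$.

- For $i<0$ it vanishes, because $\bar\zeta_\tau$ is orthogonal to $\mathcal Y_{\tau-1}$.
- For $i=0$, Bessel's inequality bounds its squared Frobenius norm by $\mathbb E|\bar y_\tau^{(s)}|^2\le2R^2\chi^2$.
- For $i\ge1$ it equals $C^{(s)}\mathbb E[\bar p_{\tau+i}\bar\zeta_\tau^\top]=C^{(s)}A^{i-1}F$.

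Since $\rho\ge1/2$, its Frobenius norm is at most $2R^2\chi\rho^i$ for every $i\ge0$. The definition of $\mathcal M$ now gives
$$\|K_j^M\|_F\le2R^3\chi(j+1)\rho^j\le\frac{4R^3\chi}{1-\rho}\gamma^j\le\kappa\gamma^j.$$
The second inequality uses $(j+1)(\rho/\gamma)^j\le(1-\rho/\gamma)^{-1}\le2/(1-\rho)$.

The remainder $\bar u_t^M-\sum_{j\ge0}K_j^M\bar\zeta_{t-j}$ is orthogonal to every $\bar\zeta_\tau$. For $\tau\le t$ this holds by construction. For $\tau>t$ it holds because the remainder has coordinates in $\mathcal Y_t$. With $Z=Z(K^M)$, linearity of the dynamics and (5) therefore give
$$\bar z_t^M-\bar z_t=\sum_{j\ge0}(Z_j-\tilde Z_j^{(t)})\bar\zeta_{t-j}+z_t^\perp,$$
where $z_t^\perp$ is orthogonal to every $\bar\zeta_\tau$.

The state component of $\bar z_t^M-\bar z_t$ depends only on controls before time $t$. Its coordinates thus lie in $\mathcal Y_{t-1}$ and are orthogonal to $\bar e_t$. Because $Q_t$ is block diagonal,
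$$\mathbb E\big\langle(\bar e_t,0),\ \bar z_t^M-\bar z_t\big\rangle_{Q_t}=0.$$
Using (5) and the orthonormality of the innovations, we obtain
$$-\langle P,\Delta^M\rangle_F=\sum_{t\in\mathcal I}\langle\tilde Z^{(t)},\tilde Z^{(t)}-Z\rangle_{Q_t},\qquad\|\Delta^M\|_F^2\ge\sum_{t\in\mathcal I}\|\tilde Z^{(t)}-Z\|_{Q_t}^2 .$$
Lemma C.1 now yields $-2\langle P,\Delta^M\rangle_F\le\frac12\|\Delta^M\|_F^2+\mathcal O(\log n)$. The claim follows from the identity $\mathbb E[\bar J-\bar J^M]=-2\langle P,\Delta^M\rangle_F-\|\Delta^M\|_F^2$. ∎

### C.3 Proof of Theorem 4.1

If $\log(2S)>n$, parts (a) and (b) follow from Lemma B.2 with $m=n$, because regret is at most $J$. In all remaining cases Lemma B.3 applies, so it suffices to bound $\bar J-\bar J^M$. By Lemma C.2,
$$\bar J-\bar J^M\le\mathcal O(\log n)-\tfrac12\|\Delta^M\|_F^2-2\beta(P,\Delta^M)-\beta(\Delta^M,\Delta^M).\tag{11}$$
By Lemma B.1, $P$ and all the $\Delta^M$ have $\diamond$-norm at most some $b\lesssim1$.

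*Part (a).* Fix a set of $k$ sensors. For $M$ supported on this set, $\Delta^M$ lies in the span of $P^0-P$ and the corresponding matrices $U^\alpha$. This space has dimension at most $D=1+kHd^2$. Apply Lemma A.2 at level $\lambda+k\log S$, and take a union bound over the at most $S^k$ sets of sensors. With confidence $\lambda$, inequality (11) gives
$$\sup_{M\in\mathcal M_k}(\bar J-\bar J^M)\le\mathcal O(\log n+D+k\log S+\lambda)=\mathcal O(k\log(nS)+\lambda).$$

*Part (b).* Lemma C.2 also gives
$$\bar J-\bar J^M\le\mathcal O(\log n)+\beta(P,P)-\beta(P^M,P^M).$$
Regard $P^0$ as one more matrix $U^\alpha$, at lag zero and with coefficient one. There are then at most $2Sd^2$ indices at each lag. For indices $\alpha,\alpha'$ at lags $j,j'$, apply Lemma A.1 to $\beta(U^\alpha,U^{\alpha'})$ at level
$$\lambda_{jj'}=\lambda+2\log(2Sd^2)+j+j'.$$
The failure probabilities sum to at most $ce^{-\lambda}$. Outside the failure events, bilinearity, Lemma B.1 and (6) give
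$$\sup_{M\in\mathcal M}|\beta(P^M,P^M)|\lesssim\sum_{j,j'}\rho^{j+j'}\Big(\sqrt{n\lambda_{jj'}}+\lambda_{jj'}\Big)\lesssim\sqrt{n(\lambda+\log(2S))}+\lambda,$$
where we used $\log(2S)\le n$. Lemma A.1 bounds $\beta(P,P)$ by $\mathcal O(\sqrt{n\lambda}+\lambda)$. The term $\mathcal O(\log n)$ is absorbed.

*Part (c).* Apply Lemma A.2 to the line spanned by $\Delta^M$. Then (11) is at most $\mathcal O(\log n+\lambda)$.

In each part, take $\lambda=\log(c/\delta)$ for a sufficiently large $c$. Integrating the tail bounds gives the statements in expectation. ∎

## D Lower Bounds

In system (2) we have $y_t^{(s)}=y_t^{{\rm nat},(s)}=v_t^{(s)}$. A member of $\mathcal M_1$ with finitely many nonzero lags can be implemented by a shift register, so it belongs to $\Pi_{\rm sLDC}(1,1/2)$. Throughout this appendix, set $v_\tau^{(s)}=0$ for $\tau\le0$ and let $\ell=\lfloor\frac14\log_2n\rfloor$.

### D.1 Proof of Theorem 4.2

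Let $\mathbf w=(w_1,\dots,w_{n-1},0)$. Since $w_t$ is independent of $u_t$, every algorithm has expected cost at least $n-1$. A control sequence $\mathbf u\in\mathbb R^n$ has cost at most $n-1+2\langle\mathbf u,\mathbf w\rangle+2|\mathbf u|^2$.

Suppose a random vector $\mathbf g$ satisfies, for some $m,\lambda>0$,
$$\mathbb E\langle\mathbf g,\mathbf w\rangle\ge c_1m\sqrt{n\lambda},\qquad\mathbb E|\mathbf g|^2\le c_2mn.\tag{12}$$
Set $\theta=c_3\sqrt{\lambda/n}$, where $c_3=\min\{1,c_1/(2c_2)\}$. If $-\theta\mathbf g$ is always the control sequence of some comparator, then
$$\mathbb E[\mathrm{Regret}]\ge2\theta\,\mathbb E\langle\mathbf g,\mathbf w\rangle-2\theta^2\,\mathbb E|\mathbf g|^2\ge c_1c_3m\lambda.\tag{13}$$
We use two choices of $\mathbf g$.

*Selecting sensors.* Assume only that $k\le S$ and $k^2\log(2S)\le n$. Form $k$ disjoint groups of $\lfloor S/k\rfloor$ sensors, and put $\lambda=\log(2\lfloor S/k\rfloor)$. Let $\mathbf v^{(s)}=(v_t^{(s)})_{t=1}^n$. Among the vectors $\pm\mathbf v^{(s)}$ in group $i$, let $\mathbf g_i$ maximize the inner product with $\mathbf w$, breaking ties in a fixed order.

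The number $\mu=\mathbb E\langle\mathbf g_i,\mathbf w\rangle$ satisfies $c\sqrt{n\lambda}\le\mu\le c'\sqrt{n\lambda}$. The upper bound is the sub-Gaussian maximal inequality. For the lower bound, a sum of $q$ independent uniform signs exceeds $c\sqrt{q\lambda}$ with probability at least $ce^{-\lambda}$ whenever $0<\lambda\le2q$ [Mon90]. Taking $q=n-1$, some sensor in the group exceeds this level with constant probability.

Given $\mathbf w$, the vectors $\mathbf g_i$ are independent, and by symmetry each has conditional mean $\mu\mathbf w/(n-1)$. So $\mathbf g=\sum_i\mathbf g_i$ satisfies
$$\mathbb E|\mathbf g|^2\le kn+\frac{k^2\mu^2}{n-1}\le c_2kn.$$
Thus (12) holds with $m=k$. The comparator uses $k$ sensors at lag zero, with total weight $k\theta\le1$, so it lies in $\mathcal M_k$. By (13),
$$\mathbb E[\mathrm{Regret}_{\mathcal M_k}]\ge ck\log(S/k).\tag{14}$$

*Selecting lags.* Assume $k\le\min\{S,n^{1/4}\}$. Consider the $m=k\ell\le\sqrt n$ vectors $(v_{t-j}^{(s)})_{t=1}^n$ with $s\le k$ and $j<\ell$. Choose the sign of each so that its inner product with $\mathbf w$ is nonnegative, and let $\mathbf g$ be their sum.

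Khintchine's inequality gives $\mathbb E\langle\mathbf g,\mathbf w\rangle\ge cm\sqrt n$. The inner product of two distinct vectors in the family has second moment at most $n$. Hence $\mathbb E|\mathbf g|^2\le mn+m^2\sqrt n\le2mn$, and (12) holds with $\lambda=1$. At each lag $j<\ell$ the comparator has total weight $k\theta\le n^{-1/4}\le2^{-j}$, so it lies in $\mathcal M_k$. By (13),
$$\mathbb E[\mathrm{Regret}_{\mathcal M_k}]\ge ck\log n.\tag{15}$$

Part (a) follows from (14) and (15), since $\log(nS)\le\log(S/k)+\frac54\log n$.

For part (b), apply (14) with $k=\lfloor\sqrt{n/\log(2S)}\rfloor$. This choice satisfies $\frac12\sqrt{n/\log(2S)}\le k\le\sqrt S$, so $k\log(S/k)\ge c\sqrt{n\log S}$. ∎

### D.2 Proof of Proposition 4.3

We use the information argument behind lower bounds in universal coding [Ris84].

Let $h=n^{-1/4}$, and draw $\theta_0,\dots,\theta_{\ell-1}$ independently and uniformly from $[-h,h]$. Let the $v_t$ be uniform signs, independent of each other and of $\theta$. Put $\mu_t=\sum_{j<\ell}\theta_jv_{t-j}$, so that $|\mu_t|\le\ell2^{-\ell}\le1/2$. Given $(\theta,v)$, let $w_1,\dots,w_{n-1}$ be independent signs with means $\mu_t$. The controller $u_t^*=-\mu_t/2$ belongs to $\Pi_{\rm sLDC}(1,1/2)$.

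Allow the learner to see all of $v$, together with $w_1,\dots,w_{t-1}$, at time $t$. This information determines the state. Let $\hat\mu_t$ be the conditional mean of $\mu_t$ given it. Averaging over $w_t$ turns $(u+w_t)^2+u^2$ into $2(u+\mu_t/2)^2+1-\mu_t^2/2$. The comparator's last control costs at most $1/16$. Therefore
$$\mathbb E[\mathrm{Regret}]\ge2\sum_{t<n}\mathbb E(u_t+\mu_t/2)^2-\tfrac1{16}\ge\tfrac12\sum_{t<n}\mathbb E(\mu_t-\hat\mu_t)^2-\tfrac1{16}.$$

For signs with means $\mu_t$ and $\hat\mu_t$, the KL divergence is at most the $\chi^2$ divergence, which equals $(\mu_t-\hat\mu_t)^2/(1-\hat\mu_t^2)\le\frac43(\mu_t-\hat\mu_t)^2$. The chain rule for mutual information and the independence of $\theta$ and $v$ give
$$\sum_{t<n}\mathbb E(\mu_t-\hat\mu_t)^2\ge\tfrac34\,I(\theta;v,w).$$

To bound this information from below, put $m=n-\ell$ and $\hat\theta_j=\frac1m\sum_{t=\ell}^{n-1}w_tv_{t-j}$. Then
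$$\hat\theta_j-\theta_j=\frac1m\sum_t(w_t-\mu_t)v_{t-j}+\sum_{i\ne j}\frac{\theta_i}m\sum_tv_{t-i}v_{t-j}.$$
All the summands are mutually orthogonal, so $\mathbb E(\hat\theta_j-\theta_j)^2\le(1+\ell h^2)/m\le4/n$. Since the Gaussian maximizes differential entropy for a given second moment,
$$I(\theta;v,w)\ge\ell\Big(\log(2h)-\tfrac12\log\frac{8\pi e}n\Big)\ge\ell\Big(\tfrac14\log n-c\Big).$$
For large $n$, the expected regret is therefore at least $c\log^2n$. The noise was drawn independently of the learner, so some fixed realization attains this bound. ∎
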